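\documentclass[12pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}
\newtheorem{algo}[teo]{Algorithm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}\,}

\title{A bundle method with an average of $\widetilde O(\sqrt N)$ oracle calls per operator for large sums of subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inclusion problem on the unit ball of $\R^N$ for a sum of maximal monotone operators $T_0,\dots,T_m$, each bounded by one on the ball and each given by its own oracle. Cutting planes reach accuracy $\epsilon$ with $O(mN\Lambda)$ oracle calls, where $\Lambda=\ln(3mN/\epsilon)$. When $T_1,\dots,T_m$ are subdifferentials whose oracles also return function values, we give a randomized bundle method that needs only $O(m\sqrt N\Lambda^2)$ calls, plus a term polynomial in $N\Lambda$. No smoothness or sparsity is assumed. For $\epsilon\le N^{-12}/m$ we prove two lower bounds for randomized methods. The factor $m\sqrt N$ is necessary up to a logarithm, and general monotone operators, even affine ones, require $\Omega(mN)$ calls. Thus, when $m$ exceeds a fixed power of $N\Lambda$, large sums of subdifferentials are cheaper than large sums of monotone operators by a factor $\sqrt N$, up to powers of $\Lambda$.
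\end{abstract}

\section{Introduction and motivation}

Bundle methods need very little information on an operator: at a given point, an oracle supplies one element of its image. Burachik, Sagastiz\'abal and Svaiter \cite{BSS} carried these methods over from convex minimization to the search for a zero of a maximal monotone operator $A$. Their tool is the $\epsilon$-enlargement \cite{BIS},
\[
A^\epsilon(x):=\{u\in\R^N:\langle w-u,y-x\rangle\ge-\epsilon\ \text{ for all } y\in\R^N,\ w\in A(y)\}.
\]
Nagesseur \cite{Nag} proposed a variant with two approximations of the enlargement. His motivation was to obtain, by way of the hybrid method of \cite{SS}, bundle versions of splitting methods, in which the terms of a sum are treated separately.

We ask how much a bundle method can gain from such a splitting. Consider
\begin{equation}\label{inc}
0\in T(x)+\mathcal N_X(x),\qquad T:=T_0+T_1+\dots+T_m,
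\end{equation}
where $X$ is the closed unit ball of $\R^N$, $\mathcal N_X$ is its normal cone, and each $T_i$ is maximal monotone, everywhere defined and bounded by one on $X$. We look for $x\in X$ with $0\in(T+\mathcal N_X)^\epsilon(x)$, and we count the calls to the oracles of the individual $T_i$. Put $\Lambda:=\ln(3mN/\epsilon)$.

A method that does not split evaluates all the terms at each trial point. Cutting planes with accuracy certificates \cite{NOR} then give the bound
\begin{equation}\label{classical}
O(mN\Lambda).
\end{equation}
For sums of convex functions, smaller bounds are known in three situations.
\begin{description}
\item[-] \emph{Low accuracy or good conditioning.} Stochastic and variance reduced methods have bounds independent of $N$, but polynomial in $1/\epsilon$ or in a condition number; see \cite{JZ,WS}.
\item[-] \emph{Sparse terms.} If the $i$th function depends on $d_i$ known coordinates, Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY} need $\sum_id_i$ calls up to logarithms; a weighted version is in \cite{GLPSWY}. As pointed out in \cite[Section 1.1.1]{DJLPY}, this gives nothing better than (\ref{classical}) when $d_i=N$.
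\item[-] \emph{Terms of a special form.} A linear program in $N$ variables is solved in about $\sqrt N$ interior point iterations whatever the number of constraints \cite{LS}, and a sum of norms can be replaced by a short weighted subsum \cite{JLLS}.
\end{description}
For arbitrary nonsmooth convex terms and high accuracy, we know of no earlier improvement of the factor $mN$.

In this paper we obtain one. Suppose that $T_i=\partial f_i$ for $i\ge1$, and that the oracle of $T_i$ also returns the value of $f_i$. The operator $T_0$ remains arbitrary. Our randomized method uses
\begin{equation}\label{new}
O(m\sqrt N\Lambda^2)+O\big((N\Lambda)^C\big)
\end{equation}
calls, where $C$ is an absolute constant (Theorem \ref{main}). When $m\ge(N\Lambda)^C$, an average term is therefore called $O(\sqrt N\Lambda^2)$ times, although it may depend on all $N$ variables in an arbitrary convex way. The constant $C$ is large, and we do not compute it.

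The scheme is the following. A small random subset of the functions is set aside; let $F$ be their sum, slightly regularized, and $G$ the sum of the others. For increasing values of $\beta$, we follow the solution $(p,v)$ of
\begin{equation}\label{scheme}
p(dy)\propto e^{-\beta(F(y)+\langle v,y\rangle)}\,dy\ \text{ on }X,\qquad v\in(T_0+\partial G)\big(\text{mean of }p\big).
\end{equation}
At each serious step, every term of $G$ is linearized at one random point of law $p$ and tested at $O(\Lambda)$ others. The test shows that the slope of the linearization belongs to an enlargement $T_i^{\eta_i}(x)$ at every point $x$ that the mean can reach during the step. Since $F$ is a random sample of the terms, few of the $\eta_i$ are significant. The null steps can therefore be made with a short weighted subsum. Only $O(\sqrt N\Lambda)$ serious steps are needed.

We also prove two lower bounds, valid for all randomized methods.
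\begin{description}
\item[-] For subdifferentials and $\epsilon\le1/(mN^2)$, at least $\frac m{20}\big\lfloor\frac18\sqrt{N/\ln(100mN)}\big\rfloor$ calls are necessary (Theorem \ref{lowconvex}).
\item[-] For affine monotone operators, large $N$ and $\epsilon\le N^{-12}/m$, at least $mN/25$ calls are necessary (Theorem \ref{lowmono}).
\end{description}
At these accuracies, and up to powers of $\Lambda$, the bound (\ref{new}) is thus optimal when $m\ge(N\Lambda)^C$, while for general monotone operators splitting cannot improve on (\ref{classical}).

Several ingredients are borrowed. The cooling schedule is that of Kalai and Vempala \cite{KV}; its link with interior point methods is explained in \cite{AH,BE}, and path following with an unsmoothed convex term appears in \cite{TKC}. The use of a uniform sample to show that few terms matter goes back to Clarkson \cite{Cla}; see also \cite{CLMMPS}. The subsum combines sensitivity sampling \cite{LaS} with the control variate of \cite{JZ}. The lower bounds adapt the wall function of \cite{BJLLS} and the Wishart argument of \cite{BHSW}. The main new point is that the system (\ref{scheme}) lets a logarithmic number of calls control an arbitrary convex term during a whole step.

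\section{Preliminary results}

\subsection{Notations and assumptions}

Throughout, $m,N\ge1$ and $0<\epsilon\le1$, and the constants in $O(\cdot)$ are absolute.
\begin{description}
\item[-] Each $T_i$ is maximal monotone with domain $\R^N$, and $\|w\|\le1$ for $w\in T_i(X)$.
\item[-] An \emph{oracle} for $T_i$ is a fixed Borel selection of $T_i$. When $T_i$ is given as $\partial f_i$, the oracle also returns the value of $f_i$. A \emph{call} is one evaluation of one oracle. Other computations are not counted.
\item[-] For $x\in X$, $\gap(x):=\sup\{\langle w,x-y\rangle:y\in X,\ w\in T(y)\}$. Thus $\gap(x)\le\epsilon$ if and only if $0\in(T+\mathcal N_X)^\epsilon(x)$.
\item[-] A method \emph{solves} a class of problems with $Q$ calls if, for every problem of the class and all oracles, it makes at most $Q$ calls and returns $x\in X$ such that $\gap(x)\le\epsilon$ with probability at least $2/3$.
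\item[-] For probability measures $p$ and $q$, $\mu(p)$ is the mean of $p$, $\TV(p,q):=\sup_B|p(B)-q(B)|$, and $\KL(p\|q):=\E_p\ln(dp/dq)$.
\end{description}
We use Pinsker's inequality $\KL(p\|q)\ge2\TV(p,q)^2$ and, for bounded $\phi$, the Donsker--Varadhan inequality $\E_q\phi\le\KL(q\|p)+\ln\E_pe^\phi$.

\subsection{Log-concave measures. Some useful properties}

For a convex function $V:\R^N\to\R$, the \emph{Gibbs measure} of $V$ is the probability measure on $X$ with density proportional to $e^{-V}$. We rely on two known results. The first extends Gr\"unbaum's inequality. The second is a weak form of the polynomial time rounding and sampling of log-concave functions.

\begin{teo}[\cite{LV07}]\label{grunbaum}
For a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.
\end{teo}

\begin{teo}[\cite{LV06,LV07}]\label{sampler}
There is a randomized algorithm which, given $\eta\in(0,1)$, $L_0\ge1$ and access to the values of a convex function $V$ that is $L_0$-Lipschitz on $X$, returns a point of $X$ whose law is within $\eta$ in total variation of the Gibbs measure of $V$. The number of values it uses is bounded by a fixed polynomial in $N$, $\ln(2L_0)$ and $1/\eta$.
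\end{teo}

The next estimates are also known; for (ii) see \cite{FMW}. We include their short proofs.

\begin{lem}\label{gibbs}
Let $p$ be the Gibbs measure of $V$.
\begin{description}
\item[(i)] For $x\in X$ and $z\sim p$, $\E\langle\nabla V(z),z-x\rangle\le N$. In particular, $\E_pV\le\min_XV+N$.
\item[(ii)] For $h\ge0$, $\ln\E_pe^{-h(V-\E_pV)}\le Nh^2/2$.
\item[(iii)] If $V$ is $L_0$-Lipschitz on $X$ with $L_0\ge1$, the density of $p$ with respect to the uniform probability on $X$ is at most $e^2L_0^N$.
\end{description}
\end{lem}

\begin{proof}
(i) For $t\in[0,1)$ we have $(1-t)X+tx\subset X$, hence
\[
\int_Xe^{-V(z+t(x-z))}dz\le(1-t)^{-N}\int_Xe^{-V(z)}dz,
\]
with equality at $t=0$. Differentiate at $t=0$, which is allowed because $V$ is Lipschitz on $X$ and almost everywhere differentiable. The second assertion follows from $V(z)-V(x)\le\langle\nabla V(z),z-x\rangle$.

(ii) The function $tV(y/t)$ is jointly convex on $\{(y,t):t>0,\ y\in tX\}$. By Pr\'ekopa's theorem,
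\[
\varphi(t):=\ln\int_{tX}e^{-tV(y/t)}dy=N\ln t+\ln\int_Xe^{-tV}
\]
is concave. The inequality $\varphi(1+h)\le\varphi(1)+h\varphi'(1)$ bounds the left side of (ii) by $N(h-\ln(1+h))\le Nh^2/2$.

(iii) If $x$ minimizes $V$ on $X$, then $V\le V(x)+2$ on $x+L_0^{-1}(X-x)$, a subset of $X$ of relative volume $L_0^{-N}$.
\end{proof}

For a Gibbs measure $p$, define its \emph{central region}
\[
\mathcal C(p):=\{x\in X:\ p(H)\ge1/4\text{ for every closed halfspace }H\ni x\}.
\]
It contains the means of nearby Gibbs measures, and yet a convex function can be bounded on it with very few samples.

\begin{lem}\label{central}
Let $p$ and $q$ be Gibbs measures.
\begin{description}
\item[(i)] If $\TV(p,q)\le0.11$, then $\mu(q)\in\mathcal C(p)$.
\item[(ii)] If $D:\R^N\to\R$ is convex, then $p\{y:D(y)\ge\sup_{\mathcal C(p)}D\}\ge1/4$.
\end{description}
\end{lem}

\begin{proof}
Item (i) follows from Theorem \ref{grunbaum}, since $1/e-0.11>1/4$. For (ii), let $x\in\mathcal C(p)$. By the subgradient inequality, $\{y:D(y)\ge D(x)\}$ contains a closed halfspace containing $x$, so it has probability at least $1/4$. Let $D(x)$ increase to its supremum.
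\end{proof}

\subsection{Aggregation of a bundle}

The null steps of our method use the following form of the accuracy certificates of \cite{NOR}.

\begin{lem}\label{certif}
Let $Z\subset\R^d$ be a convex body of diameter at most $R$, and let $0<\eta\le MR$. Put $Z_1:=Z$. For $j=1,2,\dots$, let $z^j$ be the center of gravity of $Z_j$, let $g^j$ be any vector with $\|g^j\|\le M$, and put $Z_{j+1}:=\{z\in Z_j:\langle g^j,z-z^j\rangle\le0\}$. If $J>3d\ln(MR/\eta)$, there is $\lambda$ in the unit simplex of $\R^J$ such that
\begin{equation}\label{certificate}
\sum_{j=1}^J\lambda_j\langle g^j,z^j-z\rangle\le\eta\qquad\text{for all }z\in Z.
\end{equation}
\end{lem}

\begin{proof}
Otherwise, the minimax theorem gives $z\in Z$ with $\langle g^j,z^j-z\rangle>\eta$ for all $j\le J$. Then no $g^j$ vanishes, and $z+\frac\eta{MR}(Z-z)\subset Z_{J+1}$. Theorem \ref{grunbaum} gives $(\eta/MR)^d\le(1-1/e)^J\le e^{-J/3}$, a contradiction.
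\end{proof}

\begin{remark}\label{remclassical}
Take $Z=X$, $\eta=\epsilon$ and $g^j\in T(z^j)$. By monotonicity, (\ref{certificate}) implies $\gap(\sum_j\lambda_jz^j)\le\epsilon$. This proves (\ref{classical}).
\end{remark}

\section{A bundle method for a large sum of subdifferentials}

In this section $T_i=\partial f_i$ for $1\le i\le m$, and $f:=f_1+\dots+f_m$. We shall control
\[
\err(x):=\sup\{\langle b,x-y\rangle+f(x)-f(y):\ y\in X,\ b\in T_0(y)\}.
\]
We have $\gap\le\err$ on $X$, and $\err=f-\min_Xf$ when $T_0=0$.

Given $S\subset\{1,\dots,m\}$, put
\[
F:=\frac\epsilon4\|\cdot\|^2+\sum_{i\in S}f_i,\qquad G:=\sum_{i\notin S}f_i,
\]
where $i\notin S$ always means $i\in\{1,\dots,m\}\setminus S$. For $\beta>0$ and $v\in\R^N$, let $p_{\beta,v}$ be the Gibbs measure of $\beta(F+\langle v,\cdot\rangle)$.

The parameters depend only on $m,N,\epsilon$, and are chosen in the following order.
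\begin{description}
\item[-] $\delta:=10^{-4}$ and $\beta_k:=\frac1{625m}\big(1+\frac1{25\sqrt N}\big)^k$. Let $K=O(\sqrt N\Lambda)$ be the first index with $\beta_K\ge6400Nm^2\epsilon^{-3}$.
\item[-] $L:=4m^2$, $L_0:=6m^2\beta_K$ and $Z:=X\times LX$. Then $\ln L_0=O(\Lambda)$, and $\beta_k(F+\langle v,\cdot\rangle)$ is $L_0$-Lipschitz on $X$ for $k\le K$ and $\|v\|\le L$.
\item[-] $J=O(N\Lambda)$ is the least integer allowed by Lemma \ref{certif} for $d=2N$, $M=R=2L+2$ and $\eta=\delta/\beta_K$.
\item[-] $\ell=O(\Lambda)$ is the least integer with $\max\{m(3/4)^\ell,Je^{-\delta\ell}\}\le1/(100K)$.
\item[-] The method draws $n_0:=K(\ell+1+J\ell)+1$ points from Gibbs measures, each by Theorem \ref{sampler} with tolerance $1/(100n_0)$. Let $P\ge1$ be the resulting bound on the total number of values of $F$. It is at most polynomial in $N\Lambda$.
\item[-] $\kappa:=cK\ell PN^2\Lambda^2$, where $c$ is an absolute constant fixed in Proposition \ref{model}.
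\end{description}

\noindent\hrulefill
\begin{algo}\label{alg}
\textbf{A bundle splitting method with sampled null steps}\medskip

\noindent\textbf{Initialization.} Put each $i\in\{1,\dots,m\}$ in $S$ independently with probability $1/P$. Set $k:=0$, $v^0:=0$.\medskip

\noindent\textbf{Step 0: Stopping test.} Set $p_k:=p_{\beta_k,v^k}$. If $k=K$, draw $\hat x$ from $p_K$, return it and STOP.\medskip

\noindent\textbf{Step 1: Linearization and test.}
\begin{description}
\item[(1.a)] Draw $y^0,y^1,\dots,y^\ell$ independently from $p_k$.
\item[(1.b)] For each $i\notin S$, call the oracle of $T_i$ at these points. With $w^i\in T_i(y^0)$, define
\[
D_i(y):=f_i(y)-f_i(y^0)-\langle w^i,y-y^0\rangle,\qquad s_i:=\beta_k\max_{1\le t\le\ell}D_i(y^t).
\]
\end{description}

\noindent\textbf{Step 2: Reduced model.}
\begin{description}
\item[(2.a)] Put each $i\notin S$ in a new set $I$, independently, with probability $\pi_i:=\min\{1,\kappa s_i+1/m\}$.
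\item[(2.b)] Define the convex function $\widehat G:=\sum_{i\notin S}(f_i-D_i)+\sum_{i\in I}\pi_i^{-1}D_i$.
\end{description}

\noindent\textbf{Step 3: Null steps.} Run the construction of Lemma \ref{certif} on $Z$ for $j=1,\dots,J$. At $z^j=(x^j,u^j)$:
\begin{description}
\item[(3.a)] Compute $a^j\in(T_0+\partial\widehat G)(x^j)$.
\item[(3.b)] Let $\bar y^j$ be the average of $\ell$ independent draws from $p_{\beta_{k+1},u^j}$.
\item[(3.c)] Use the vector $g^j:=(a^j-u^j,\ x^j-\bar y^j)$.
\end{description}

\noindent\textbf{Step 4: Serious step.} Find $\lambda$ satisfying (\ref{certificate}) with $\eta=\delta/\beta_K$. Set $v^{k+1}:=\sum_j\lambda_ju^j$, $k:=k+1$, and LOOP to Step 0.
\end{algo}
\noindent\hrulefill
\medskip

Only Step 1 visits all the terms of $G$. The draws involve only the terms in $S$. Since $f_i-D_i$ is affine,
\[
\partial\widehat G(x)=\sum_{i\notin S}w^i+\sum_{i\in I}\pi_i^{-1}\big(T_i(x)-w^i\big),
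\]
so (3.a) costs $1+|I|$ calls. As $\pi_i\ge1/m$, the operator $T_0+\partial\widehat G$ is bounded on $X$ by $1+m+2m^2\le L$. Hence $\|g^j\|\le2L+2$, Step 4 is always possible, and $\|v^k\|\le L$ for all $k$.

\begin{remark}
The number $D_i(x)\ge0$ is the usual linearization error, and $w^i\in T_i^{D_i(x)}(x)$. We shall see that with high probability $\beta_kD_i\le s_i$ on $\mathcal C(p_k)$. One oracle answer $w^i$ is then an element of the enlargement $T_i^{s_i/\beta_k}(x)$ at every point $x$ of the central region.
\end{remark}

\subsection{Convergence analysis}

Until the last paragraph of the proof of Theorem \ref{main}, we suppose that all draws are exact.

We begin with the system (\ref{scheme}), for a fixed set $S$. Since $\ln(dp_{\beta,v}/dp_{\beta,v'})$ equals $\beta\langle v'-v,\cdot\rangle$ up to a constant, the measures $p=p_{\beta,v}$ and $p'=p_{\beta,v'}$ satisfy
\begin{equation}\label{symKL}
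4\TV(p,p')^2\le\KL(p\|p')+\KL(p'\|p)=-\beta\langle v-v',\mu(p)-\mu(p')\rangle .
\end{equation}
Let $H:\R^N\to\R$ be convex. We call $q=p_{\beta,v}$ the \emph{equilibrium} of $(\beta,H)$, and $v$ its \emph{slope}, if
\[
v\in(T_0+\partial H)(\mu(q)).
\]
The map $v\mapsto(T_0+\partial H)(\mu(p_{\beta,v}))$ has a closed graph, nonempty convex values and a bounded range. An equilibrium therefore exists by Kakutani's theorem. It is unique by (\ref{symKL}) and monotonicity. Let $q_k$ be the equilibrium of $(\beta_k,G)$.

\begin{prop}\label{path}
For every $S$, the following holds.
\begin{description}
\item[(i)] $\TV(p_0,q_0)\le0.04$.
\item[(ii)] $\TV(q_k,q_{k+1})\le0.02$ for all $k$.
\item[(iii)] $q_K\{x:\err(x)>\epsilon\}\le0.01$.
\end{description}
\end{prop}

\begin{proof}
(i) The slope of $q_0$ has norm at most $2m$. Hence (\ref{symKL}) gives $\TV(p_0,q_0)^2\le m\beta_0=1/625$.

(ii) Write $q=q_k$, $q'=q_{k+1}$, and let $v,v'$ be their slopes. Put $h:=1/(25\sqrt N)$ and $V:=\beta_k(F+\langle v,\cdot\rangle)$. Up to a constant, $\ln(dq/dq')=hV+\beta_{k+1}\langle v'-v,\cdot\rangle$. By the monotonicity of $T_0+\partial G$, and then by the Donsker--Varadhan inequality,
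\begin{align*}
\KL(q\|q')+\KL(q'\|q)&=h(\E_qV-\E_{q'}V)-\beta_{k+1}\langle v-v',\mu(q)-\mu(q')\rangle\\
&\le\E_{q'}\big[-h(V-\E_qV)\big]\\
&\le\KL(q'\|q)+\ln\E_qe^{-h(V-\E_qV)}.
\end{align*}
Lemma \ref{gibbs}(ii) gives $\KL(q\|q')\le1/1250$, and Pinsker's inequality concludes.

(iii) Let $v$ be the slope of $q_K$, $\mu:=\mu(q_K)$ and $V:=\beta_K(F+\langle v,\cdot\rangle)$. By Jensen's inequality and Lemma \ref{gibbs}(i), $V(\mu)\le V(y)+N$ for all $y\in X$. For $b\in T_0(y)$, the inclusion $v\in(T_0+\partial G)(\mu)$ gives
\[
\langle b,\mu-y\rangle+G(\mu)-G(y)\le\langle v,\mu-y\rangle\le F(y)-F(\mu)+N/\beta_K .
\]
As $F+G=f+\frac\epsilon4\|\cdot\|^2$, we get $\err(\mu)\le N/\beta_K+\epsilon/4\le\epsilon/2$.

If $y^*$ minimizes $V$ on $X$, then $V(y)-V(y^*)\ge\frac{\beta_K\epsilon}4\|y-y^*\|^2$ on $X$. So for $y\sim q_K$,
\[
\E\|y-\mu\|^2\le\E\|y-y^*\|^2\le\frac{4N}{\beta_K\epsilon}\le\frac1{100}\Big(\frac\epsilon{4m}\Big)^2 .
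\]
Since $\err$ is $2m$-Lipschitz on $X$, the assertion follows from Markov's inequality.
\end{proof}

The next result shows that a convex model of $G$ has to be accurate only on the central region.

\begin{prop}\label{stability}
Let $q$ and $\hat q$ be the equilibria of $(\beta,G)$ and $(\beta,\widehat G)$, where $\widehat G:\R^N\to\R$ is convex. Let $p$ be a Gibbs measure with $\TV(p,q)\le0.06$. If $\beta|\widehat G-G|\le2\delta$ on $\mathcal C(p)$, then $\TV(q,\hat q)\le0.01$.
\end{prop}

\begin{proof}
Put $\Delta:=\widehat G-G$. For $t\in[0,1]$, let $q^t$ be the equilibrium of $(\beta,G+t\Delta)$ and $\mu^t:=\mu(q^t)$. Write its slope as $b^t+\omega^t$, with $b^t\in T_0(\mu^t)$ and $\omega^t\in\partial(G+t\Delta)(\mu^t)$. Adding two subgradient inequalities gives
\[
-\langle\omega^t-\omega^s,\mu^t-\mu^s\rangle\le(t-s)\big(\Delta(\mu^s)-\Delta(\mu^t)\big).
\]
By (\ref{symKL}) and the monotonicity of $T_0$,
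\begin{equation}\label{homotopy}
4\TV(q^t,q^s)^2\le\beta|t-s|\big(|\Delta(\mu^s)|+|\Delta(\mu^t)|\big).
\end{equation}
As $\Delta$ is bounded on $X$, the function $\psi(t):=\TV(q^t,q)$ is continuous, and $\psi(0)=0$. If $\psi(t)\le0.05$, then $\mu^0,\mu^t\in\mathcal C(p)$ by Lemma \ref{central}(i), and (\ref{homotopy}) gives $\psi(t)\le\sqrt\delta=0.01$. Thus $\psi$ takes no value in $(0.01,0.05]$, so $\psi(1)\le0.01$.
\end{proof}

We now show that few terms have a significant linearization error. The measure $p_k$ depends on $S$ and on the whole past of the method. This dependence is harmless because the density of $p_k$ is at most $e^{O(N\Lambda)}$.

\begin{lem}\label{few}
There is an absolute constant $c_1\ge1$ such that, at each iteration $k<K$, the number $\sigma:=\sum_{i\notin S}\min\{1,s_i\}$ satisfies $\E\sigma\le c_1\ell PN\Lambda$.
\end{lem}

\begin{proof}
For almost every $z$, all the $f_i$ are differentiable at $z$. For such $z$, for $y\in X$ and for every $1\le i\le m$, define
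\[
\theta_i(z,y):=\min\big\{1,\ \beta_k\big(f_i(y)-f_i(z)-\langle\nabla f_i(z),y-z\rangle\big)\big\}\in[0,1].
\]
These functions are deterministic. Put
\[
\phi(S,z,y):=\frac1{2P}\sum_{i=1}^m\theta_i(z,y)-\sum_{i\in S}\theta_i(z,y).
\]
For $\theta\in[0,1]$ we have $1-(1-e^{-\theta})/P\le e^{-\theta/(2P)}$. Hence $\E e^{\phi(S,z,y)}\le1$ for each fixed pair $(z,y)$.

Fix $t\in\{1,\dots,\ell\}$. Given $S$ and the past, the pair $(y^0,y^t)$ has density at most $e^4L_0^{2N}$ with respect to the uniform probability on $X^2$, by Lemma \ref{gibbs}(iii). By Fubini's theorem, $\E e^{\phi(S,y^0,y^t)}\le e^4L_0^{2N}$. Jensen's inequality then gives
\begin{equation}\label{transfer}
\E\,\phi(S,y^0,y^t)\le4+2N\ln L_0 .
\end{equation}

Let $V:=\beta_k(F+\langle v^k,\cdot\rangle)$. Linearization errors are nonnegative and additive, so
\[
\sum_{i\in S}\theta_i(y^0,y^t)\le V(y^t)-V(y^0)+\langle\nabla V(y^0),y^0-y^t\rangle .
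\]
Given $S$ and the past, $y^0$ and $y^t$ are independent, and their law is the Gibbs measure of $V$. By Lemma \ref{gibbs}(i), the right side has expectation at most $N$. With (\ref{transfer}), this yields
\[
\E\sum_{i=1}^m\theta_i(y^0,y^t)\le2P(N+4+2N\ln L_0)=O(PN\Lambda).
\]
Finally, $\sigma\le\sum_{t=1}^\ell\sum_{i=1}^m\theta_i(y^0,y^t)$ almost surely.
\end{proof}

\begin{prop}\label{model}
If the absolute constant $c$ is large enough, then at each iteration $k<K$:
\begin{description}
\item[(i)] $\E|I|\le1+c_1\kappa\ell PN\Lambda$;
\item[(ii)] with probability at least $1-3/(100K)$, one has $\beta_k|\widehat G-G|\le\delta$ on $\mathcal C(p_k)$.
\end{description}
\end{prop}

\begin{proof}
We may assume $\kappa\ge1$. Then $\sum_i\pi_i\le1+\kappa\sigma$, and (i) follows from Lemma \ref{few}.

(ii) Given the past and $y^0$, each $D_i$ is a fixed convex function. By Lemma \ref{central}(ii),
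\begin{equation}\label{tested}
0\le\beta_kD_i\le s_i\ \text{ on }\mathcal C(p_k),\quad\text{for all }i\notin S,
\end{equation}
except with probability at most $m(3/4)^\ell\le1/(100K)$. By Lemma \ref{few}, we also have $\sigma\le\bar\sigma:=100Kc_1\ell PN\Lambda$, except with probability at most $1/(100K)$.

Condition on an outcome of Step 1 with these two properties, and fix $x\in\mathcal C(p_k)$. Then
\[
\beta_k(\widehat G-G)(x)=\sum_{i\notin S}\Big(\frac{\mathbf 1_{i\in I}}{\pi_i}-1\Big)\beta_kD_i(x)
\]
is a sum of independent centered variables. Those with $\pi_i=1$ vanish. For the others, $\kappa s_i\le\pi_i<1$, so $s_i<1$. By (\ref{tested}), the $i$th variable is bounded in absolute value by $s_i/\pi_i\le1/\kappa$, and its variance is at most $s_i^2/\pi_i\le s_i/\kappa$. The total variance is at most $\bar\sigma/\kappa$. By Bernstein's inequality, the sum exceeds $\delta/2$ in absolute value with probability at most
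\[
2\exp\Big(-\frac{\delta^2\kappa}{12\bar\sigma}\Big)=2\exp\Big(-\frac{c\,\delta^2}{1200c_1}N\Lambda\Big).
\]
The function $\beta_k(\widehat G-G)$ is always $L_0$-Lipschitz on $X$, and $\mathcal C(p_k)$ contains a $\delta/(2L_0)$-net of at most $(1+4L_0/\delta)^N=e^{O(N\Lambda)}$ points. Since $\ln K=O(\Lambda)$, for $c$ large enough the union bound over this net gives a failure probability at most $1/(100K)$.
\end{proof}

It remains to check that the null steps solve the reduced problem.

\begin{prop}\label{null}
Let $\hat q$ be the equilibrium of $(\beta_{k+1},\widehat G)$. Given everything up to the end of Step 2 of iteration $k$, we have $\TV(p_{k+1},\hat q)\le0.01$ with probability at least $1-1/(100K)$.
\end{prop}

\begin{proof}
Write $\beta=\beta_{k+1}$. Let $v^*$ be the slope of $\hat q$ and $\mu^*:=\mu(\hat q)$, so that $z^*:=(\mu^*,v^*)\in Z$. By the monotonicity of $T_0+\partial\widehat G$,
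\begin{equation}\label{field}
\langle g^j,z^j-z^*\rangle=\langle a^j-v^*,x^j-\mu^*\rangle+\langle u^j-v^*,\mu^*-\bar y^j\rangle\ge\langle u^j-v^*,\mu^*-\bar y^j\rangle .
\end{equation}
The function $\Gamma(u):=\ln\int_Xe^{-\beta(F(y)+\langle u,y\rangle)}dy$ is convex, and therefore so is
\[
\Psi(u):=\KL(\hat q\|p_{\beta,u})=\beta\langle u-v^*,\mu^*\rangle+\Gamma(u)-\Gamma(v^*).
\]
For $y\sim p_{\beta,u}$ we have $\E e^{\beta\langle u-v^*,y\rangle}=e^{\Gamma(v^*)-\Gamma(u)}$. Apply Markov's inequality to the product of $\ell$ independent such exponentials. Given the previous null steps, it shows that
\[
\beta\langle u^j-v^*,\bar y^j\rangle\le\Gamma(v^*)-\Gamma(u^j)+\delta
\]
except with probability at most $e^{-\delta\ell}$. So this holds for all $j\le J$ with probability at least $1-1/(100K)$. In that case (\ref{field}) gives $\Psi(u^j)\le\beta\langle g^j,z^j-z^*\rangle+\delta$. By convexity and (\ref{certificate}), $\Psi(v^{k+1})\le2\delta$. Pinsker's inequality concludes.
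\end{proof}

These results combine into our main theorem.

\begin{teo}\label{main}
There is an absolute constant $C$ with the following property. Let $T_0,\dots,T_m$ be maximal monotone on $\R^N$, everywhere defined and bounded by one on $X$. Suppose that $T_i=\partial f_i$ for $i\ge1$, with oracles that also return function values. Then Algorithm \ref{alg}, interrupted if it is about to exceed
\[
C\,m\sqrt N\,\Lambda^2+C(N\Lambda)^C
\]
calls, returns with probability at least $2/3$ a point $\hat x\in X$ with $\err(\hat x)\le\epsilon$. Such a point satisfies $0\in(T+\mathcal N_X)^\epsilon(\hat x)$, and also $f(\hat x)\le\min_Xf+\epsilon$ if $T_0=0$.
\end{teo}

\begin{proof}
With probability at least $0.96$, the conclusions of Propositions \ref{model}(ii) and \ref{null} hold at all $K$ iterations. We claim that then $\TV(p_k,q_k)\le0.04$ for all $k\le K$. For $k=0$ this is Proposition \ref{path}(i). Suppose it holds for some $k<K$. Proposition \ref{path}(ii) gives $\TV(p_k,q_{k+1})\le0.06$. Since $\beta_{k+1}\le2\beta_k$, Proposition \ref{stability} applies with $p=p_k$ and $\beta=\beta_{k+1}$, and gives $\TV(q_{k+1},\hat q)\le0.01$. By Proposition \ref{null}, $\TV(p_{k+1},q_{k+1})\le0.02$, which proves the claim. By Proposition \ref{path}(iii), the final draw satisfies $\err(\hat x)\le\epsilon$ with overall probability at least $0.96-0.04-0.01=0.91$.

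We count the calls. Step 1 makes at most $Km(\ell+1)=O(m\sqrt N\Lambda^2)$ calls in all. Step (3.a) makes on average at most $KJ(2+c_1\kappa\ell PN\Lambda)$ calls in all, which is at most polynomial in $N\Lambda$. For the draws we charge $P|S|$ calls, and $\E P|S|=m$. By Markov's inequality, for $C$ large enough the total exceeds the stated bound with probability at most $0.01$.

Finally, replace the $n_0$ exact draws by those of Theorem \ref{sampler}, which cost at most $P|S|$ calls. The two runs can be coupled so that they agree with probability at least $0.99$. The probability of success is thus at least $0.89$.
\end{proof}

\section{Lower bounds}

In this section $T_0=0$, and calls may be made anywhere in $\R^N$. Each proof builds a random problem. By conditioning on the random choices of the method, we may suppose that the method is deterministic.

\subsection{Sums of subdifferentials}

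The hard problem is a chain of affine functions hidden among $m$ copies of a wall function in the style of \cite{BJLLS}. Each link of the chain is invisible until the previous one has been found.

\begin{teo}\label{lowconvex}
Let $\epsilon\le1/(mN^2)$. A randomized method that solves all problems in which $T_1,\dots,T_m$ are subdifferentials of $1$-Lipschitz convex functions, with oracles that return function values, needs at least
\[
\frac m{20}\left\lfloor\frac18\sqrt{\frac N{\ln(100mN)}}\right\rfloor
\]
calls. The same bound holds for reaching $f(x)-\min_Xf\le1/N$ with probability $2/3$.
\end{teo}

\begin{proof}
Put $\tau:=2\sqrt{\ln(100mN)/N}$ and $k:=\lfloor1/(4\tau)\rfloor$. We may assume $k\ge1$; note that $k^2\le N/64$. Consider a method making at most $mk/20$ calls.

\emph{The problem.} Let $(u_1,\dots,u_k)$ be a uniformly random orthonormal family. Independently, let $i_1,\dots,i_k$ be independent and uniform in $\{1,\dots,m\}$. Put $a:=k^{-1/2}$, $\gamma:=a/(8k)$, $\alpha_0(x):=a$ and $\alpha_l(x):=\langle u_l,x\rangle$ for $l\ge1$. For $0\le j\le k$, define
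\[
Y_j:=\{y\in X:|\langle y,u_l\rangle|\le\tau\text{ for }l\le j\},\qquad W_j(x):=\max_{y\in Y_j}\langle y,x\rangle ,
\]
and let $y_j(x)$ be the maximizer of least norm. The functions
\begin{equation}\label{hard}
f_i:=\tfrac12\max\Big\{\gamma,\ 2\tau W_k,\ \max_{l:\,i_l=i}(\alpha_{l-1}-\alpha_l)\Big\}
\end{equation}
are convex and $1$-Lipschitz. We call $\alpha_{l-1}-\alpha_l$ the $l$th link. The oracle returns the subgradient given by the first active piece in the order $\gamma$, $2\tau W_k$, links by increasing index. For $W_k$ it uses $y_k(x)$.

At $x^*:=a\sum_lu_l\in X$, all links vanish and $2\tau W_k(x^*)\le2\tau^2ka\le\gamma$. So $\min_Xf=m\gamma/2$. If $x\in X$ and $\alpha_k(x)\le\tau$, then $\alpha_k(x)\le a/4$, so some link is at least $3a/(4k)$ at $x$. Hence
\begin{equation}\label{value}
\Delta:=f(x)-\min_Xf\ge\frac{a}{4k}\ge\frac{16}N .
\end{equation}
Put $t:=\Delta/(4m)\le1/2$ and $y:=x+t(x^*-x)$. Since $f$ is $m$-Lipschitz, $f(y)-f(x^*)\ge\Delta/2$. For $w\in\partial f(y)$ we get
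\begin{equation}\label{valuegap}
\gap(x)\ge\langle w,x-y\rangle=\frac t{1-t}\langle w,y-x^*\rangle\ge\frac{\Delta^2}{8m}>\epsilon .
\end{equation}
It is thus enough to show that the output satisfies $\alpha_k\le\tau$ with probability more than $1/3$.

\emph{A simulated run.} Keep a state $j$, initially $0$. In state $j$, answer a call $(i,x)$ from (\ref{hard}), with $W_k$ replaced by $W_j$ and with only the links $l\le j+1$ retained. If $i=i_{j+1}$, then pass to state $j+1$. Stop if state $k$ is reached.

Until the call that ends state $j$, the answers depend on $i_{j+1}$ only through the fact that it has not been called in this state. So the probability that state $j$ is entered, and then left within $m/10$ calls, is at most $1/10$. To reach state $k$ within $mk/20$ calls, this must happen for at least $k/2$ states. By Markov's inequality, state $k$ is reached with probability at most $1/5$.

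\emph{Comparison with the true run.} Let $\Pi_j$ be the projection onto $\{u_1,\dots,u_j\}^\perp$. Call a point $x$ produced in state $j$, as a query or as the output, \emph{good} if
\[
|\langle u_l,x\rangle|\le\tau\|\Pi_jx\|\quad\text{and}\quad|\langle u_l,y_j(x)\rangle|\le\tau\qquad\text{for all }l>j.
\]
Fix the indices $i_1,\dots,i_k$. The event that a given point of the simulated run is produced in state $j$, and this point itself, depend only on $u_1,\dots,u_j$. Given these vectors, each $u_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $N/2$. By the bound on spherical caps \cite[Lemma 2.2]{Ball}, each of the inequalities above fails with probability at most $2e^{-N\tau^2/4}=1/(50mN)$. There are at most $2mk$ points and $2k$ inequalities per point. So all points are good with probability at least $0.99$.

At a good point, $y_j(x)\in Y_k\subset Y_j$. Therefore $W_k(x)=W_j(x)$ and $y_k(x)=y_j(x)$. Moreover $W_j(x)\ge\|\Pi_jx\|$, because $Y_j$ contains the unit ball of the range of $\Pi_j$. Each link $l\ge j+2$ is thus at most $2\tau W_k(x)$, and the simulated answer is the true one.

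With probability at least $0.79$, the two runs therefore coincide and end in a state $j<k$ with a good output $x\in X$. Then $\alpha_k(x)\le\tau$, and (\ref{value}) and (\ref{valuegap}) apply.
\end{proof}

\subsection{Sums of general monotone operators}

Skew linear operators are monotone and can cancel in a sum. We use them to hide a linear system, in such a way that no $m-1$ of the oracles reveal it. For a single system, lower bounds nearly linear in the dimension were proved in \cite{BHSW} with Wishart matrices. We need the following variant.

\begin{lem}\label{wishart}
Let $W=B^\top B$, where $B$ is a standard Gaussian $(n+2)\times n$ matrix, and let $b\ne0$ be fixed. Suppose that a procedure computes at most $n/2-1$ products of $W$ with adaptively chosen vectors, and returns $\hat\xi$. Then, with probability $1-O(1/n)$,
\[
\|W\|\le n^3,\qquad\|W^{-1}\|\le n^2,\qquad\|b-W\hat\xi\|\ge n^{-7/2}\|b\| .
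\]
\end{lem}

\begin{proof}
We may assume $n\ge16$. The first two bounds follow from Markov's inequality, since $\E\,\tr W=n(n+2)$ and $\E\,\tr W^{-1}=n$; see \cite[Chapter 3]{Mui} for the facts on Wishart matrices used here.

By adding products and orthonormalizing, we may suppose that the procedure uses orthonormal vectors $\xi_1,\dots,\xi_q$, with $q=\lfloor n/2\rfloor$, and that $\hat\xi$ lies in their span. Let $U_t:=\mathrm{span}\{\xi_1,\dots,\xi_t\}$. Let $r_t$ be the element of $b-WU_t$ orthogonal to $U_t$, and let $W_{(t)}$ be the Schur complement of $W$ on $U_t^\perp$.

Given the first $t$ products, $W_{(t)}$ is a Wishart matrix of dimension $d=n-t$ with $d+2$ degrees of freedom. Indeed, suppose this holds for $t$, and choose an orthonormal basis of $U_t^\perp$ starting with $\xi_{t+1}$. The next product reveals exactly the first column of $W_{(t)}$. By rotation invariance and Bartlett's decomposition, this column is $(\chi^2,\chi g)$, where $\chi^2$ is chi-square with $d+2$ degrees of freedom and $g$ is standard Gaussian in $\R^{d-1}$. Moreover $\chi$, $g$ and $W_{(t+1)}$ are independent, and $W_{(t+1)}$ has the claimed law. If $r_t=(\rho,r')$ in this basis, one step of Gaussian elimination gives $r_{t+1}=r'-\rho g/\chi$.

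For $\nu>0$ and $d>5$, we have
\begin{equation}\label{noncentral}
\E\|r'-\nu g\|^{-2}\le\big(\|r'\|^2+(d-5)\nu^2\big)^{-1}.
\end{equation}
To see this, scale to $\nu=1$. The left side equals $\E(d-3+2Y)^{-1}$, where $Y$ is Poisson with mean $\|r'\|^2/2$. The identity $\E[Y\phi(Y)]=\E Y\cdot\E\phi(Y+1)$ gives
\[
1=\E\frac{d-5+2Y}{d-5+2Y}=\E\frac{d-5}{d-5+2Y}+\E\frac{\|r'\|^2}{d-3+2Y}\ge\E\frac{d-5+\|r'\|^2}{d-3+2Y},
\]
which is (\ref{noncentral}).

With $\nu=|\rho|/\chi$, the right side of (\ref{noncentral}) is concave in $\chi^2$. By Jensen's inequality, the conditional expectation of $\|r_{t+1}\|^{-2}$ is at most $\frac{d+2}{d-5}\|r_t\|^{-2}$; this is also clear if $\rho=0$. Since $d-5\ge n/4$ at each of the $q$ steps, $\E\|r_q\|^{-2}\le e^{14}\|b\|^{-2}$. Hence $\|r_q\|\ge\|b\|/n$ with probability $1-O(n^{-2})$.

Finally, $r_q$ minimizes $\langle r,W^{-1}r\rangle$ over $b-WU_q$. Therefore
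\[
\|b-W\hat\xi\|^2\ge\frac{\|r_q\|^2}{\|W\|\,\|W^{-1}\|}\ge n^{-7}\|b\|^2.\qedhere
\]
\end{proof}

\begin{teo}\label{lowmono}
There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$, $m\ge1$ and $\epsilon\le N^{-12}/m$. A randomized method that solves all problems in which $T_1,\dots,T_m$ are affine, monotone and bounded by one on $X$ needs at least $mN/25$ calls.
\end{teo}

\begin{proof}
Put $n:=\lfloor N/2\rfloor$ and write $x=(\xi,\zeta)\in\R^n\times\R^n$. If $N$ is odd, the last coordinate is ignored and is mapped to zero. Let $W$ be as in Lemma \ref{wishart}. Let $E_1,\dots,E_m$ be standard Gaussian $n\times n$ matrices, independent of each other and of $W$, with average $\bar E$. Put $\eta:=n^{-4}$ and $\omega:=1/(2n^2\sqrt m)$, and fix $b\in\R^n$ with $\|b\|=1/(2n^2)$. Define
\[
A_i:=E_i-\bar E+\frac\eta mW,\qquad T_i(\xi,\zeta):=\omega\Big(A_i^\top\zeta,\ \frac\eta mb-A_i\xi\Big).
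\]
Each $T_i$ has a skew linear part, and so is maximal monotone. With probability $1-O(1/n)$, we have $\|W\|\le n^3$ and $\sum_i\|E_i-\bar E\|_F^2\le mn^4$, where $\|\cdot\|_F$ is the Frobenius norm. In that case all the $T_i$ are bounded by one on $X$. Their sum is
\[
T(\xi,\zeta)=\omega\eta\,(W\zeta,\ b-W\xi).
\]

If $\|W^{-1}\|\le n^2$, the zero $x^*=(W^{-1}b,0)$ of $T$ has norm at most $1/2$. By skewness, $\langle T(y),x-y\rangle=\langle T(x),x-y\rangle=\langle T(x),x^*-y\rangle$. Maximizing over $\|y-x^*\|\le1/2$ gives $\gap(x)\ge\|T(x)\|/2$. Consequently, the conclusions of Lemma \ref{wishart} for a point $x=(\hat\xi,\hat\zeta)$ imply
\begin{equation}\label{gapmono}
\gap(x)\ge\tfrac12\omega\eta\,n^{-7/2}\|b\|=\frac1{8\sqrt m\,n^{23/2}}>\epsilon .
\end{equation}

Suppose that a method solves the class with at most $mN/25\le mn/10$ calls. On problems outside the class, we stop it at this limit. Let $\mathcal E$ be the event that its output has $\gap\le\epsilon$, so that $\Pr(\mathcal E)\ge2/3-O(1/n)$. Let $Q_j$ be the number of calls to $T_j$.

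Fix $j$. Replacing $E_j$ by $E_j+\eta W$ changes the joint law of $(W,E_1,\dots,E_m)$ by at most $\eta\,\E\|W\|_F=O(n^{-2})$ in total variation. It leaves $T$ unchanged, and turns the matrices into
\[
A_i=E_i-\bar E\quad(i\ne j),\qquad A_j=E_j-\bar E+\eta W .
\]
A procedure that draws the $E_i$ itself can simulate the method on this modified problem with two products with $W$ per call to $T_j$, and none for the other calls. For large $n$, $2n/5\le n/2-1$. Lemma \ref{wishart} and (\ref{gapmono}) thus give, for the original problem,
\[
\Pr(\mathcal E\text{ and }Q_j\le n/5)=O(1/n),
\]
uniformly in $j$ and $m$. In every run, at least half of the indices satisfy $Q_j\le n/5$. Hence
\[
\Pr(\mathcal E)\le\frac2m\sum_{j=1}^m\Pr(\mathcal E\text{ and }Q_j\le n/5)=O(1/n),
\]
which is a contradiction for large $N$.
\end{proof}

\begin{remark}
These $T_i$ are the saddle operators of the functions $\omega\langle\zeta,A_i\xi-\eta b/m\rangle$, whose values can be computed from the oracle answers. So the bound also holds for sums of convex-concave functions with access to their values. The difference with Theorem \ref{main} is not an effect of the function values.
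\end{remark}

\section{Concluding Remarks}

Suppose that $m$ and $1/\epsilon$ are bounded by fixed powers of $N$, with $m\ge(N\Lambda)^C$ and $\epsilon\le N^{-12}/m$, and that $N$ is large. Our results then determine the randomized oracle complexity of (\ref{inc}) up to powers of $\ln N$. It is $m\sqrt N$ when $T_1,\dots,T_m$ are subdifferentials given with function values (Theorems \ref{main} and \ref{lowconvex}). It is $mN$ for general maximal monotone operators (Remark \ref{remclassical} and Theorem \ref{lowmono}). A single bundle method can treat a subdifferential or a monotone operator at the same cost, as Remark \ref{remclassical} shows, but this parity is lost for large sums.

Three questions remain open. The additive term in Theorem \ref{main} has a large exponent, which comes from sampling the Gibbs measures and from the size of the reduced model; we do not know whether $m\sqrt N+N$ calls suffice, up to logarithms, for every $m$. We do not know whether a deterministic method can improve on $mN$ for sums of subdifferentials. Finally, our lower bounds concern oracles that return an element of $T_i(x)$, and we have not treated oracles that compute resolvents.

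\end{document}
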